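# On the Privacy of the OneHop Algorithm: A Short Proof via Odds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the OneHop algorithm, which releases the data of a social network whose users set their privacy to ON or OFF. The algorithm is known to satisfy dependent differential privacy when the data are binary and form a strictly positive Markov random field, the nodes randomize independently, and each ON node reserves a budget covering its conditional max-influence on its neighbors. We give a shorter proof of this theorem under the same assumptions. The proof follows a single number, the odds on the protected bit, through one chain of four steps. The algorithm's fallback for small privacy parameters is handled in a few lines.**

**Under the same data model, the odds also show that twice the unconditional max-influence is a sufficient reserve, where four times was used before. We evaluate the reserve for a star model and a complete-graph model, and correct the value previously given for the latter.**

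## I. Introduction

A user of a social network can hide her own data, but she cannot hide the data of her friends. If they publish their opinions and tend to agree with her, an observer learns something about her even when she releases nothing. A privacy guarantee in this setting has to account for two sources of leakage: what the user releases, and what her neighbors reveal.

The OneHop algorithm of [1] does so by splitting the privacy budget $\epsilon$. A user $i$ with privacy ON reserves an amount $\alpha_i$ for the correlation with her neighbors and spends $\epsilon-\alpha_i$ on her own release. The main theorem of [1] says that, for binary data forming a strictly positive Markov random field, this protects her against an observer who already knows the data of any set of other users. Our aim is to prove that theorem as directly as possible.

### A. Related Work

Dependent differential privacy (DDP) is studied by Zhao, Zhang and Poor [2]. As noted in [3], it is equivalent to the Bayesian differential privacy of [4]. The principle of paying separately for the noise and for the max-influence on a separating set appears in the Markov Quilt Mechanism of Song, Wang and Chaudhuri [5]. It is used in [2] to pass from differential privacy to DDP, and Bai et al. [6] extend [5] to general per-entry differentially private mechanisms. Transfer theorems of this kind contain the substance of the result considered here, so we invoke none of them.

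The closest work is the proof in [1], which is described there as an adaptation of [2]. Our detailed comparison is with that proof. We know [2] through the accounts in [1] and [3].

The tools we use are standard. Privacy is read as a bound on the change from prior to posterior odds by Kifer and Machanavajjhala [7] and by Ghosh and Kleinberg [8]. The observer who knows all records but one goes back to Dwork et al. [9], and randomized response to Warner [10]. Bounding a ratio of sums by the largest ratio of terms is a common step in this literature.

### B. Contribution

We reprove the main theorem of [1] for every $\epsilon>0$, every set of ON nodes and every set of known records. Write $R(\cdot)$ for the odds on the bit of an ON node $i$ given some information. Let $y$ be the output, $x_K$ the observer's side information, and $z$ the worst-case value of all the bits other than $i$. When the algorithm does not use its fallback, the argument is

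$$
R(y,x_K)\;\le\; R(y,z)\;\le\; e^{\epsilon-\alpha_i}R(z)\;=\;e^{\epsilon-\alpha_i}R(z_{\mathcal N_i\cup K})\;\le\; e^{\epsilon}R(x_K).
$$

The first step is averaging. The other three are the noise level of node $i$, the Markov property and the definition of $\alpha_i$. The contribution is this proof; the theorem and the budget-splitting principle belong to the works above.

As by-products, we halve the constant in [1, Corollary 1] and correct the complete-graph formula in [1, Corollary 3]. The main proof depends on neither.

### C. Notation

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$, and let $\mathcal N_i$ be the set of neighbors of $i$. We write $x_A$ for the restriction of a vector $x$ to $A\subseteq V$, and $x_{-i}$ for $x_{V\setminus\{i\}}$. Inside a probability, a value stands for the event that the corresponding variable takes it. The letters $a,b$ always denote the two different values of the protected bit.

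## II. Setting

We use the model of [1].

### A. Correlation via Markov Random Fields

Node $i$ holds a bit $X_i$. Throughout, $X=(X_1,\dots,X_n)$ has a strictly positive distribution on $\{0,1\}^n$ and is a Markov random field on $G$. This means that

$$
\Pr(x_i\mid x_{-i})=\Pr(x_i\mid x_{\mathcal N_i})\qquad\text{for all } i \text{ and } x. \tag{1}
$$

### B. ON-OFF Privacy Status

A nonempty set $\Omega\subseteq V$ of nodes has privacy ON, and we put $\mathcal N_i^{\rm Off}=\mathcal N_i\setminus\Omega$. The graph, the set $\Omega$ and the distribution of $X$ are fixed and public.

### C. Privacy

**Definition 1.** A mechanism with output $Y$ is *$\epsilon$-DDP* if

$$
\Pr(Y\in S\mid X_i=a,x_K)\le e^{\epsilon}\Pr(Y\in S\mid X_i=b,x_K) \tag{2}
$$

for all $i\in\Omega$, $K\subseteq V\setminus\{i\}$, values $x_K$, output sets $S$ and $\{a,b\}=\{0,1\}$.

Our outputs are finite, so it suffices to check (2) for $S=\{y\}$ and sum over $y$.

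For disjoint $A,K\subseteq V\setminus\{i\}$, the *max-influence* [5], [2] is

$$
\mathcal I(X_A\leftarrow X_i\mid X_K)=\ln\max_{x_A,x_K,a,b}\frac{\Pr(x_A\mid X_i=a,x_K)}{\Pr(x_A\mid X_i=b,x_K)},
$$

and is $0$ when $A=\emptyset$. We set

$$
\alpha_i^*=\max_{K\subseteq V\setminus\{i\}}\mathcal I(X_{\mathcal N_i\setminus K}\leftarrow X_i\mid X_K). \tag{3}
$$

### D. One-Hop Mechanisms

In a one-hop mechanism, node $j$ computes a bit $Y_j$ from $X_j$, $X_{\mathcal N_j^{\rm Off}}$ and its own independent randomness. The output is $Y=(Y_1,\dots,Y_n)$.

*Randomized response at level $\delta>0$* reports the true bit with probability $e^\delta/(1+e^\delta)$ and its complement otherwise. Changing the true bit changes the probability of each report by a factor of at most $e^\delta$. The same bound holds for a constant report.

## III. Results Summary

The two algorithms of [1] are as follows.

> **Algorithm 1 (OneHop).** The parameters are $\epsilon>0$ and $(\alpha_j)_{j\in\Omega}$.
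>
> If $\epsilon\le\max_{j\in\Omega}\alpha_j$, run Algorithm 2. Otherwise, each OFF node releases its true bit, and each $j\in\Omega$ computes
> $$c_j=\frac{\Pr(X_j=0\mid x_{\mathcal N_j^{\rm Off}})}{\Pr(X_j=1\mid x_{\mathcal N_j^{\rm Off}})}.$$
> If $e^{\epsilon-\alpha_j}\ge\max\{c_j,1/c_j\}$, node $j$ applies randomized response at level $\epsilon-\alpha_j$. If not, it releases $0$ when $c_j>1$ and $1$ otherwise.

> **Algorithm 2 (AllON).** Each node either releases a constant or applies randomized response at level $\epsilon/n$. The choice, and the constant, do not depend on the realized data.

In [1], the choice in Algorithm 2 is made by a threshold test on the marginal distribution of the node's bit. We allow any data-independent rule, which includes that one.

**Theorem 1 (OneHop Algorithm).** *Let $X$ be a strictly positive binary Markov random field on $G$, and let $\alpha_j\ge\alpha_j^*$ for every $j\in\Omega$. Then, for every $\epsilon>0$, Algorithm 1 is $\epsilon$-DDP.*

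The case $\alpha_j=\alpha_j^*$ is [1, Theorem 1]. The proof is in Appendix A, with the fallback covered by Theorem 2 below.

The maximization in (3) can be avoided at the price of a factor of two.

**Corollary 1.** *For a strictly positive binary Markov random field, $\alpha_j^*\le 2\,\mathcal I(X_{\mathcal N_j}\leftarrow X_j)$. Hence Algorithm 1 with $\alpha_j=2\,\mathcal I(X_{\mathcal N_j}\leftarrow X_j)$ is $\epsilon$-DDP for every $\epsilon>0$.*

The corresponding statement in [1] has the factor $4$, taken from [2].

**Theorem 2 (AllON Algorithm).** *For every strictly positive distribution on $\{0,1\}^n$ and every $\epsilon>0$, Algorithm 2 is $\epsilon$-DDP.*

This is [1, Theorem 2], and it is proved in Appendix B.

**Comparison with the earlier proof.** The argument in [1, Appendix A] compares two conditional distributions of the whole unobserved vector, one for each value of $X_i$. It splits that vector into neighbors and remote nodes, factorizes its distribution and cancels the remote factor. It then multiplies by a separately derived factorization of the mechanism and marginalizes.

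We use the same hypotheses but condition in the other direction, so that the only distribution we follow is that of the single bit $X_i$. The Markov property (1) is already a statement about this distribution. It therefore applies as it stands, and the splitting and factorization of the unobserved vector disappear.

For AllON, [1, Appendix B] separates known from unknown nodes, bounds the resulting sums, and leaves constant reports to a similar argument. One comparison of the largest and smallest likelihood replaces all of this.

## IV. Special Graphs

In this section only node $1$ has privacy ON. For large $\epsilon$, the privacy level can then be found exactly, which shows that $\alpha_1^*$ cannot be lowered in Theorem 1. The proofs are in Appendix C.

**Proposition 1.** *Let $X$ be a strictly positive binary Markov random field and let $\Omega=\{1\}$. Run Algorithm 1 with any $\alpha_1\ge0$ and $\epsilon>\alpha_1$ such that $e^{\epsilon-\alpha_1}\ge\max\{c_1,1/c_1\}$ for all values of the neighbors' data. Then the least $\tilde\epsilon$ for which the algorithm is $\tilde\epsilon$-DDP is $\epsilon-\alpha_1+\alpha_1^*$.*

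### A. Star Graphs

**Corollary 2.** *Let $X$ be a strictly positive binary Markov random field on a star with center $1$. Suppose that, given either value of $X_1$, each leaf agrees with $X_1$ with probability $\gamma\in(0,1)$. Then*

$$\alpha_1^*=(n-1)\left|\ln\frac{\gamma}{1-\gamma}\right|.$$

This agrees with the value for the center in [1, Corollary 2].

### B. Complete Graphs

**Corollary 3.** *Let $G$ be complete, $n\ge2$ and $1/2\le\beta<1$. Give each of the two constant vectors probability $\beta/2$, and every other vector probability $(1-\beta)/(2^n-2)$. Then*

$$\alpha_1^*=\ln t,\qquad\text{where } t=\frac{\beta(2^{n-1}-1)}{1-\beta}.$$

The review version of [1] gives $\ln\frac{1+t}{2}$ for this model, which is too small whenever $t>1$.

For example, take $n=2$ and $\beta=0.9$, so that $t=9$. Run Algorithm 1 with the smaller value $\alpha_1=\ln5$ and with $\epsilon=\ln45$. The output $(1,1)$ then has probability $0.81$ given $X_1=1$ and $0.01$ given $X_1=0$. The ratio $81$ exceeds $e^\epsilon=45$. The error concerns only the evaluation of (3) in this example, and does not affect the main theorem of [1].

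## V. Conclusion

For strictly positive binary Markov random fields, the privacy of OneHop follows from one chain of inequalities for the odds on the protected bit. The same odds give a smaller sufficient value for the reserve that avoids the maximization over $K$, and a quick evaluation of the exact reserve in the complete-graph model.

## Appendix A: Proof of Theorem 1

If $\epsilon\le\max_{j\in\Omega}\alpha_j$, Theorem 2 applies. Assume otherwise, and fix $i\in\Omega$, $K\subseteq V\setminus\{i\}$, $x_K$, $\{a,b\}=\{0,1\}$ and an output $y$. We may assume $\Pr(y,x_K)>0$, since otherwise both sides of (2) vanish.

No other node reads $X_i$, and $c_i$ does not depend on it. Flipping $X_i$ therefore affects only the report of node $i$, which is a constant or a randomized response at level $\epsilon-\alpha_i$. So, for every value $z$ of $X_{-i}$,

$$
\Pr(y\mid a,z)\le e^{\epsilon-\alpha_i}\Pr(y\mid b,z), \tag{4}
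$$

and likewise with $a$ and $b$ exchanged.

Define the odds given an event $F$ by $R(F)=\Pr(X_i=a,F)/\Pr(X_i=b,F)$. Bayes' rule reads

$$
\frac{R(F,F')}{R(F)}=\frac{\Pr(F'\mid a,F)}{\Pr(F'\mid b,F)}, \tag{5}
$$

so (2) is the statement $R(y,x_K)\le e^\epsilon R(x_K)$.

Among the values $z$ of $X_{-i}$ with $z_K=x_K$ and $\Pr(y,z)>0$, choose one that maximizes $R(y,z)$. These odds are finite and positive by (4) and the positivity of the data distribution. Then

$$
R(y,x_K)\overset{(a)}{\le}R(y,z)\overset{(b)}{\le}e^{\epsilon-\alpha_i}R(z)\overset{(c)}{=}e^{\epsilon-\alpha_i}R(z_{\mathcal N_i\cup K})\overset{(d)}{\le}e^{\epsilon}R(x_K),
$$

where

- (a) holds because a ratio of sums is at most the largest ratio of corresponding terms;
- (b) is (4), rewritten by (5);
- (c) holds by (1): the distribution of $X_i$ given $z$ depends only on $z_{\mathcal N_i}$, so it is unchanged when the coordinates outside $\mathcal N_i\cup K$ are averaged out;
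- (d) holds by (5) and (3), since
$$\frac{R(z_{\mathcal N_i\cup K})}{R(x_K)}=\frac{\Pr(z_{\mathcal N_i\setminus K}\mid a,x_K)}{\Pr(z_{\mathcal N_i\setminus K}\mid b,x_K)}\le e^{\alpha_i^*}\le e^{\alpha_i}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

The likelihood $\Pr(y\mid x)$ is a product of $n$ factors, and changing $x$ changes each of them by a factor of at most $e^{\epsilon/n}$. Both $\Pr(y\mid a,x_K)$ and $\Pr(y\mid b,x_K)$ are averages of this likelihood over $x$. Hence

$$
\Pr(y\mid a,x_K)\le\max_x\Pr(y\mid x)\le e^\epsilon\min_x\Pr(y\mid x)\le e^\epsilon\Pr(y\mid b,x_K).\qquad\blacksquare
$$

## Appendix C: Proofs of the Corollaries and Proposition 1

Keep the notation $R$, and let $z$ range over all values of $X_{-i}$. The identities in steps (c) and (d) hold for every $z$, and exchanging $a$ and $b$ inverts $R$. Therefore

$$
\mathcal I(X_{\mathcal N_i\setminus K}\leftarrow X_i\mid X_K)=\max_z\left|\ln\frac{R(z)}{R(z_K)}\right|. \tag{6}
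$$

For $K=\emptyset$, the denominator is the prior odds, which we call $R_0$. Also, as a ratio of sums, $R(x_K)$ lies between the smallest and the largest $R(z)$ with $z_K=x_K$.

### A. Proof of Corollary 1

Put $I=\mathcal I(X_{\mathcal N_i}\leftarrow X_i)$. By (6) with $K=\emptyset$, every $R(z)$ lies in $[e^{-I}R_0,\,e^{I}R_0]$. Every $R(z_K)$ then lies in the same interval, so (6) is at most $2I$ for all $K$. The privacy claim follows from Theorem 1. $\blacksquare$

### B. Proof of Proposition 1

The output is $(Y_1,X_{-1})$, where $Y_1$ is always a randomized response at level $\epsilon-\alpha_1$. An output $(y_1,z)$ with $z_K\ne x_K$ has probability zero on both sides of (2). If $z_K=x_K$, then (5) gives

$$
\frac{\Pr(y_1,z\mid a,x_K)}{\Pr(y_1,z\mid b,x_K)}=e^{\pm(\epsilon-\alpha_1)}\,\frac{R(z)}{R(z_K)},
$$

with the plus sign exactly when $y_1=a$. By (3) and (6), the maximum over $y_1$, $z$, $K$ and the order of $a,b$ is $e^{\epsilon-\alpha_1+\alpha_1^*}$. $\blacksquare$

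### C. Proof of Corollary 2

By (1), the leaves are independent given $X_1$. The likelihood ratio of the leaves outside $K$ is thus a product of $n-1-|K|$ factors, each equal to $\gamma/(1-\gamma)$ or its reciprocal. It is largest when $K=\emptyset$ and every factor takes the larger value. $\blacksquare$

### D. Proof of Corollary 3

Take $i=1$, $a=1$ and $b=0$, and note that $t\ge1$. The odds $R(z)$ equal $t$ if $z$ is all ones, $1/t$ if $z$ is all zeros, and $1$ otherwise. By symmetry $R_0=1$, so (6) equals $\ln t$ for $K=\emptyset$.

If $K\neq\emptyset$, no $x_K$ extends to both constant vectors. The odds of its extensions therefore all lie in $[1,t]$ or all lie in $[1/t,1]$, and $R(x_K)$ lies in the same interval. Hence (6) is at most $\ln t$. $\blacksquare$
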